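# Haptic Rendering of Viscoelasticity from a Finite Window: Sharp Memory Limits on a Frequency Band and the Price of Passivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional-order viscoelastic materials depend on their entire history, whereas a short-memory implementation keeps only the last $N+1$ position samples. We determine how accurately any algorithm, linear or not, can render a material from such a window. The device has one axis, and the target is an untruncated discrete-time model with a positive relaxation spectrum. Fidelity is the peak force error for motions in a frequency band that excludes zero.

Suppose first that the band extends from $\omega_0$ to the Nyquist frequency and that $N\sin(\omega_0T/2)\ge1$, where $T$ is the sampling period. The least loss-normalized error that can be guaranteed for every material is then exactly $1/\cosh[(N+1)\operatorname{artanh}\sin(\omega_0T/2)]$. An explicit linear filter attains it. With two more samples, it is attained passively with the device damping required by the untruncated model.

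For a general band, and each material with unbounded relaxation times, we find the exact exponential rate of the least error as $N\to\infty$, both with and without passivity. The rates differ precisely when the band edges sum to less than the Nyquist frequency. For 1–10 Hz at 1 kHz sampling, passivity lengthens the required window about thirtyfold in the high-accuracy limit. No nonlinear or time-varying window algorithm, and no fixed amount of additional damping, avoids this cost.

## I. Introduction

Soft tissues creep and relax over many time scales. Fractional-order (FO) models describe this behavior with few parameters, which makes them attractive for haptic simulators. An implementation of such a model must be passive, reproduce the intended force, and work with a finite memory.

Gemalmaz, Tolasa, and Patoglu [1] studied these requirements for the fractional-order standard linear solid (FO-SLS), with the Grünwald–Letnikov sum cut off at lag $N$. They obtained passivity conditions and effective impedances. In their experiments, perceived realism improved from $N=51$ to $N=101$, with no significant further gain at $N=151$.

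Their work raises a question that does not depend on the discretization: *how long must the window be for a passive device to render a viscoelastic material to a given accuracy?* Truncation is only one way to use a window. The weights can be changed, the springs can be refitted, and the samples can be processed nonlinearly. An answer requires a lower bound that covers these options and a passive design that meets it.

We give both for models with a positive relaxation spectrum, which include the Kelvin–Voigt, Maxwell, and SLS models of integer and fractional order. Throughout, accuracy is the peak force error, relative to the untruncated discrete-time model, on a band that excludes zero frequency.

*Contributions:*

(i) For bands that reach the Nyquist frequency, and windows longer than about $2/\omega_0$ seconds, we find the exact minimax error over materials. This gives the shortest window in closed form (Theorem 1 and Corollary 1). Two more samples make the optimal filter passive with no additional damping. For a fixed FO-SLS of order $\alpha$, the least error on such a band is $\Theta(N^{-1-\alpha}e^{-\gamma_0N})$ with an explicit $\gamma_0>0$, whereas truncation gives $\Theta(N^{-1-\alpha})$ (Corollary 2).

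(ii) For a general band and every material with unbounded relaxation times, we find the optimal error exponents with and without passivity (Theorem 2). The device damping is any fixed value that suffices for the untruncated model. The lower bounds cover all nonlinear and time-varying window algorithms.

(iii) On bands below the Nyquist frequency, and with damping strictly above the untruncated requirement, the same passive exponent is optimal for the recursive FO-SLS structure of [1]. This holds even when its springs and all its weights are refitted for each $N$ (Theorem 3).

## II. Related Work

### A. Finite-Memory Models

The short-memory principle [3] and its variants [4] bound the discarded tail of a fractional derivative, and give errors that decay algebraically with the window length. Recursive approximations [5] use a different resource, the number of internal states. Song [6] recently obtained matching bounds on state dimension for forecasting fractional processes, and a $1/L$ law for prediction from $L$ samples. Those results use a full-spectrum mean-square risk and involve no passivity constraint.

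### B. Passivity of Haptic Rendering

Colgate and Schenkel [2] gave the passivity criterion for linear sampled-data environments. It was applied to FO models in [7], and to the truncated FO-SLS in [1], which is the closest earlier work. Griffiths, Gillespie, and Freudenberg [8] identified a conflict between passivity and transparency for linear controllers. These works do not optimize over the algorithms that share a given window.

### C. Approximation on a Band

Our filters combine Dolph's window [9] with the classical remainder formula for interpolating a Cauchy kernel [10]. The reduction of nonlinear algorithms to linear ones by duality comes from optimal recovery [11]. Sharp recovery rates for band-limited signals appear in [12].

It is known that stability limits approximation and extrapolation rates [13], [14]. Polynomial approximation on an arc under a bound on the rest of the circle is studied in [15], and potential theory has long been used for the asymptotics of optimal filters [16]. Here the stability bound is a consequence of passivity, even for nonlinear algorithms, and the resulting rate is attained by a passive filter.

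## III. Preliminaries

### A. Relaxation Models

Let $w=z^{-1}$. On the unit circle write $w=e^{-i\theta}$, where $\theta=\omega T\in[0,\pi]$, and put $s=\sin(\theta/2)$ and $c=\cos(\theta/2)$.

A *relaxation model* is a position-to-force transfer function
$$
H_*(w)=K_0+\int_{[0,1)}H_r(w)\,d\mu(r),\qquad H_r(w)=\frac{1-w}{1-rw},\tag{1}
$$
where $K_0\ge0$ and $\mu$ is a nonzero finite positive measure. Its step response is $K_0+\int r^n d\mu$. The model has *long memory* if $\mu((1-\delta,1))>0$ for every $\delta>0$, that is, if its relaxation times are unbounded.

The untruncated FO-SLS is
$$
H_*=K_0+\frac{K_1S_*}{K_1+S_*},\qquad S_*=B_1p^\alpha,\qquad p=\frac{1-w}{T},\tag{2}
$$
with $K_0\ge0$, $K_1,B_1>0$, and $0<\alpha<1$. Cauchy's formula on the slit plane gives
$$
H_*=K_0+\int_0^\infty\frac{p}{p+\xi}\,
\frac{K_1^2B_1\xi^{\alpha-1}\sin\pi\alpha}{\pi|K_1+B_1\xi^\alpha e^{i\pi\alpha}|^2}\,d\xi .
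$$
Since $p/(p+\xi)=rH_r$ for $r=1/(1+\xi T)$, this is a long-memory relaxation model. The density of $\mu$ is comparable to $(1-r)^{\alpha-1}$ near $r=1$. The same holds for $S_*$ itself.

With $r=e^{-2t}$, we shall use
$$
\Delta:=|1-rw|^2=(1-r)^2c^2+(1+r)^2s^2=4r(s^2+\sinh^2t).\tag{3}
$$

### B. Window Renderers and Their Fidelity

A *window-$N$ renderer* is any rule
$$
F_n=\Phi_n(x_n,\dots,x_{n-N}),\qquad n\in\mathbb Z,
$$
where $x_n=x(nT)$. The functions $\Phi_n$ are arbitrary and may depend on the material.

Fix a band $0<\theta_0<\theta_1\le\pi$. Let $s_j=\sin(\theta_j/2)$, $c_0=\cos(\theta_0/2)$, and
$$
I=\{e^{\pm i\theta}:\theta_0\le\theta\le\theta_1\}.
$$
The test motions are finite sums $x_n=\sum_ja_j\cos(n\vartheta_j+\varphi_j)$ with frequencies in the band. For a positive weight $W$, let $\|x\|_W$ be the infimum of $\sum_j|a_j|W(\vartheta_j)$ over such representations.

Let $F_n^*$ be the steady-state force of $H_*$. The *error* of a renderer is the least $\varepsilon\in[0,\infty]$ such that
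$$
|F_n-F_n^*|\le\varepsilon\|x\|_W
$$
for all $n$ and all test motions. A finite error forces $\Phi_n(0)=0$. For a linear time-invariant renderer $H$, the error is $\max_I|H-H_*|/W$.

The *absolute error* uses $W=1$. The *relative error* uses the loss modulus, divided by the factor $c$ that makes it vanish at the Nyquist frequency:
$$
D(\theta)=\frac{\Im H_*(e^{-i\theta})}{c}=\int\frac{2s(1-r)}{\Delta}\,d\mu(r).\tag{4}
$$
This normalization gives no credit for the spring $K_0$, which needs no memory.

### C. Passivity

The device obeys $m\ddot x+b\dot x=f_{\rm op}-F$, and $F=F_n$ on $[nT,(n+1)T)$. The system is *passive* if there is $E_0\ge0$ such that the work $\int f_{\rm op}\dot x$ is at least $-E_0$ at all times, for every smooth motion that starts from rest at the origin with zero history. Put
$$
\beta=\frac bT,\qquad b_\infty=\frac T2H_*(-1)=T\left(\frac{K_0}2+\int\frac{d\mu}{1+r}\right).
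$$
For the FO-SLS, $b_\infty$ is the infinite-memory damping bound of [1, Corollary 1].

Parts (b) and (c) of the next lemma are forms of the Colgate–Schenkel criterion. Part (a) will give the nonlinear lower bound.

**Lemma 1.**

(a) *Every passive window-$N$ renderer satisfies*
$$
|\Phi_n(\xi)|\le2\sqrt{\beta E_0}+2\beta(2N+1)\|\xi\|_\infty\qquad(\xi\in\mathbb R^{N+1}).
$$

(b) *A real transfer function $H$ that is analytic on the closed unit disk is passive if $H(1)\ge0$ and*
$$
Z(w):=\beta+\frac{wH(w)}{1-w}
$$
*has nonnegative real part for $|w|=1$, $w\ne1$.*

(c) *If a causal linear time-invariant renderer is passive, then $Z$ is analytic with $\Re Z\ge0$ for $|w|<1$.*

*Proof.* Let $v_k=x_{k+1}-x_k$. Passivity is equivalent to
$$
V_n:=E_0+\sum_{k<n}(F_kv_k+\beta v_k^2)\ge0\tag{5}
$$
for all $n$ and all sequences that vanish in the far past. Indeed, kinetic energy is nonnegative, and a displacement $v$ within one period dissipates at least $\beta v^2$. Conversely, this dissipation is approached by smooth motions that stop at the sampling instants.

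(a) The quantity $V_n+F_nv+\beta v^2$ is nonnegative for every $v$, so $|F_n|\le2\sqrt{\beta V_n}$. It follows that $\sqrt{V_{n+1}}\le\sqrt{V_n}+\sqrt\beta|v_n|$, and hence
$$
|F_n|\le2\sqrt{\beta E_0}+2\beta\sum_{k<n}|v_k|.
$$
Apply this to the motion that equals $\xi$ on the window and vanishes before it.

(b) Write $H=H(1)+(1-w)G$, and set $v_k=0$ for $k\ge n$. By Parseval's identity, the sum in (5) equals
$$
\tfrac12H(1)x_n^2+\frac1{2\pi}\int_{-\pi}^{\pi}\left(\beta-\tfrac12H(1)+\Re(wG)\right)|\hat v|^2d\theta .
$$
The expression in parentheses is $\Re Z$.

(c) By scaling we may take $E_0=0$. Then (5) says that the Toeplitz forms built from the Taylor coefficients of $Z$ are nonnegative. By the Carathéodory–Toeplitz theorem [17], this is equivalent to the conclusion. ∎

## IV. Passivity of Tapered Short-Memory Models

Call a real polynomial $Q$ of degree $M\ge2$ a *taper* if $Q(1/r)\ge r^{-M/2}$ for $0<r<1$. Define
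$$
H^Q=H_*+\int_{(0,1)}E_r\,d\mu(r),\qquad
E_r(w)=\frac{(1-r)\,Q(w)}{rQ(1/r)\,(1-rw)}.\tag{6}
$$
Each function
$$
H_r+E_r=\frac1r-\frac{1-r}{r}\cdot\frac{1-Q(w)/Q(1/r)}{1-rw}
$$
is a polynomial of degree at most $M-1$, and so is $H_0=1-w$. Thus $H^Q$ is a linear renderer with window $M-1$. On the unit circle,
$$
|H^Q-H_*|\le|Q(w)|\int\frac{(1-r)r^{M/2-1}}{|1-rw|}\,d\mu
\le|Q(w)|\int r^{M/2-1}d\mu .\tag{7}
$$
The choice $Q=w^{N+1}$ truncates the impulse response. Other choices can be far smaller on the band, and we now identify those that preserve passivity.

For $0\le\eta\le1$, call a taper *$\eta$-admissible* if $Q(e^{-i\theta})=e^{-iM\theta/2}A(\theta)$ with $A$ real, and
$$
|A(\theta)|\le c^2+\eta s^2\quad(0\le\theta\le\pi),\qquad Q(1/r)\ge r^{-M/2}\cosh^2t\quad(0<r<1).\tag{8}
$$

**Proposition 1.** *If $Q$ is $\eta$-admissible, then for every relaxation model $H^Q$ is passive whenever $b\ge(1+2\eta)b_\infty$. If $\eta=0$, then also $\Im H^Q(e^{-i\theta})\ge0$ on $[0,\pi]$.*

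*Proof.* We have
$$
\frac{w}{1-w}=\frac{e^{-i\theta/2}}{2is},\qquad
\frac1{1-rw}=\frac{e^{i\theta/2}\,[(1-r)c-i(1+r)s]}{\Delta}.
$$
For an integer $k\ge0$, put $Y_k=\Im\{e^{-ik\theta/2}[(1-r)c-i(1+r)s]\}$. Then
$$
\Re\frac{wE_r}{1-w}=\frac{(1-r)AY_M}{2s\Delta\,rQ(1/r)},\qquad
\Im E_r=\frac{(1-r)AY_{M-1}}{\Delta\,rQ(1/r)}.
$$
Since $|\sin(k\theta/2)|\le ks$ and $(1-r)/(1+r)=\tanh t$,
$$
|Y_k|\le(1+r)s(1+k\tanh t)\le(1+r)se^{kt}.
$$
Condition (8) gives $rQ(1/r)\ge e^{Mt}(1+r)^2/4$. Therefore
$$
\left|\Re\frac{wE_r}{1-w}\right|\le\frac{2(1-r)|A|}{(1+r)\Delta},\qquad
|\Im E_r|\le\frac{2(1-r)s|A|}{\Delta}.\tag{9}
$$
For the untruncated mode, direct calculation gives
$$
\frac1{1+r}+\Re\frac{wH_r}{1-w}=\frac{2(1-r)c^2}{(1+r)\Delta},\qquad
\Im H_r=\frac{2(1-r)sc}{\Delta}.\tag{10}
$$
Combining (8)–(10) with $\Delta\ge(1+r)^2s^2$ yields
$$
\frac1{1+r}+\Re\frac{w(H_r+E_r)}{1-w}\ge-\frac{2\eta(1-r)s^2}{(1+r)\Delta}\ge-\frac{2\eta}{1+r}.
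$$
Integrate against $\mu$ and use $\Re\{w/(1-w)\}=-1/2$ for the spring. This gives $\Re Z\ge0$ when $b\ge(1+2\eta)b_\infty$. Also $H^Q(1)\ge K_0\ge0$, so Lemma 1(b) applies.

If $\eta=0$, then $|A|\le c$, and (9) and (10) give $\Im(H_r+E_r)\ge0$. ∎

## V. Shortest Window on a Band Reaching the Nyquist Frequency

In this section $\theta_1=\pi$. Let $\mathsf T_M$ be the Chebyshev polynomial of degree $M$, and put
$$
\gamma_0=\operatorname{artanh}s_0,\qquad
\eta_N=\frac1{\mathsf T_{N+1}(1/c_0)}=\frac1{\cosh((N+1)\gamma_0)}.
$$

**Theorem 1.** *Consider the band $[\theta_0,\pi]$.*

(a) *If $Ns_0\ge1$, every relaxation model has a linear window-$N$ renderer with relative error at most $\eta_N$ that is passive for $b\ge(1+2\eta_N)b_\infty$. With window $N+2$, the same error bound is achieved passively for every $b\ge b_\infty$.*

(b) *For every $N\ge0$ and $\eta<\eta_N$, there is an FO-SLS model for which every window-$N$ renderer, passive or not, has relative error greater than $\eta$.*

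*Proof.* Let $M=N+1$ and take Dolph's polynomial
$$
Q(w)=\eta_N\,w^{M/2}\,\mathsf T_M\!\left(\frac{w^{1/2}+w^{-1/2}}{2c_0}\right).\tag{11}
$$
It has degree $M$, satisfies $Q(1)=1$, and has amplitude $A=\eta_N\mathsf T_M(c/c_0)$.

(a) The hypothesis gives $M\ge2$. The zeros of $\mathsf T_M$ are symmetric and lie in $(-1,1)$, so $\mathsf T_M(\xi)/\xi^2$ is nondecreasing for $\xi\ge1$. Consequently $0<A\le c^2$ below the band, and
$$
Q(1/r)=r^{-M/2}\eta_N\mathsf T_M(\cosh t/c_0)\ge r^{-M/2}\cosh^2t .
$$
On the band, $|A|\le\eta_N\le c^2+\eta_Ns^2$. Thus $Q$ is $\eta_N$-admissible, and Proposition 1 gives passivity.

On the band, (3) and $\sinh t\le s\sinh(t/s)$ give
$$
\frac{|1-rw|}{|1-w|}=e^{-t}\sqrt{1+\frac{\sinh^2t}{s^2}}\le e^{-t+t/s_0}.\tag{12}
$$
Since $rQ(1/r)\ge e^{(N-1)t}$,
$$
\frac{|E_r|}{2s(1-r)/\Delta}=\frac{|A|}{rQ(1/r)}\cdot\frac{|1-rw|}{|1-w|}\le\eta_Ne^{(1/s_0-N)t}\le\eta_N .
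$$
Integration and (4) give $|H^Q-H_*|\le\eta_ND$.

Finally, multiply $Q$ by $(1+w)^2/4$. The new taper is $0$-admissible, has degree $M+2$, and does not increase $|E_r|$.

(b) We construct an in-band motion that vanishes on the whole window. Define $\vartheta_0<\dots<\vartheta_M$ in $[\theta_0,2\pi-\theta_0]$ by
$$
\cos(\vartheta_j/2)=c_0\cos(j\pi/M).
$$
Put
$$
w_j=e^{i\vartheta_j},\qquad\Pi(w)=\prod_{j=0}^M(w-w_j),\qquad\lambda_j=\frac1{\Pi'(w_j)},\qquad x_n=\sum_j\lambda_jw_j^{-n}.
$$
The nodes lie in $I$ and are closed under conjugation, so $x$ is a real test motion. Expanding $1/\Pi(\rho)=\sum_j\lambda_j/(\rho-w_j)$ at infinity shows that $x_0=\dots=x_{-N}=0$. Every renderer with finite error therefore outputs $F_0=0$. The same partial fraction identity gives the true force of one mode:
$$
\sum_j\lambda_jH_r(w_j)=-\frac{1-r}{r^2\Pi(1/r)}.\tag{13}
$$

At $w=1$, the $j$th Lagrange basis polynomial equals
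$$
\frac{\lambda_j\Pi(1)}{1-w_j}=e^{-iM\vartheta_j/2}\prod_{k\ne j}\frac{\sin(\vartheta_k/2)}{\sin((\vartheta_k-\vartheta_j)/2)}.
$$
The product has sign $(-1)^j$, while $Q(w_j)=(-1)^j\eta_Ne^{iM\vartheta_j/2}$. Lagrange interpolation of $Q$ at $w=1$ thus gives
$$
1=\eta_N\,\Pi(1)\sum_j\frac{|\lambda_j|}{|1-w_j|}.\tag{14}
$$
For the target $H_r$, the relative error of every renderer is at least
$$
\frac{|F_0^*|}{\|x\|_D}=\left(r^2\Pi(1/r)\sum_j|\lambda_j|\frac{|1-w_j|}{|1-rw_j|^2}\right)^{-1}.
$$
By (14), this tends to $\eta_N$ as $r\to1$. Fix $r$ for which it exceeds $\eta$.

At $K_0=0$ and $\alpha=1$, model (2) is a positive multiple of $H_r$ with $r=B_1/(B_1+K_1T)$. The ratio $|F_0^*|/\|x\|_D$ is continuous in $\alpha$, so it still exceeds $\eta$ for some $\alpha<1$. ∎

**Corollary 1.** *For $0<\varepsilon<1$, let*
$$
N_\varepsilon=\left\lceil\frac{\operatorname{arcosh}(1/\varepsilon)}{\operatorname{artanh}\sin(\theta_0/2)}\right\rceil-1 .
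$$
*If $N_\varepsilon s_0\ge1$, then $N_\varepsilon$ is the shortest window with which every relaxation model can be rendered with relative error at most $\varepsilon$ on $[\theta_0,\pi]$. Requiring passivity at $b=b_\infty$ adds at most two samples. The same statements hold for the FO-SLS family alone.*

*Proof.* $N_\varepsilon$ is the least $N$ with $\eta_N\le\varepsilon$. ∎

**Remark 1.** For fast sampling and small $\varepsilon$, the window lasts about $(2/\omega_0)\log(2/\varepsilon)$ seconds, where $\omega_0=\theta_0/T$.

The same taper is optimal up to a constant factor for each individual fractional model.

**Corollary 2.** *Fix an FO-SLS model, a band $[\theta_0,\pi]$, and $b\ge b_\infty$. The least absolute error of a window-$N$ renderer is $\Theta(N^{-1-\alpha}e^{-\gamma_0N})$, whether or not passivity is required. Truncating the Grünwald–Letnikov sum in (2), with the parameters unchanged, gives error $\Theta(N^{-1-\alpha})$.*

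*Proof.* Let $h(k)=\int(1-r)r^kd\mu$. The behavior of $\mu$ near $1$ gives $h(k)=\Theta(k^{-1-\alpha})$.

Use the $0$-admissible taper of degree $N+1$ from Theorem 1(a). Since $|1-rw|\ge s_0$ on the band, (7) bounds its error by $\eta_{N-2}\,h((N-1)/2)/s_0$.

For the lower bound, use the motion from Theorem 1(b). Equation (14) gives $\sum_j|\lambda_j|\le2/(\eta_N\Pi(1))$. Applying (12) to each factor of $\Pi$ gives
$$
0<\Pi(1/r)\le\Pi(1)\,r^{-(N+2)/s_0}.
$$
Integrating (13), we find that every renderer has error at least $\frac12\eta_Nh((N+2)/s_0)$.

Finally, let $S$ be the truncation of $S_*$, and let $\mu$ and $h$ now refer to $S_*$. Formula (6) with $Q=w^{N+1}$ gives
$$
|S-S_*|=\left|\int\frac{(1-r)r^N}{1-rw}\,d\mu\right|.
$$
On the band this lies between $h(N)/2$ and $h(N)/s_0$, because $\Re\{1/(1-rw)\}\ge1/2$. The force error is $K_1^2|S-S_*|/|(K_1+S)(K_1+S_*)|$, which has the same order. ∎

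## VI. The Price of Passivity on a General Band

Human motion occupies a band far below the Nyquist frequency. A short segment of such a motion determines much of its past by extrapolation, which suggests that a much shorter window could suffice. We show that this is true without passivity, and we determine how much of the gain a passive renderer can retain.

### A. The Two Exponents

Put
$$
y(w)=-\frac{(1-w)^2}{4w},\qquad y_0=s_0^2,\qquad y_1=s_1^2 .
$$
Then $y=s^2$ on the unit circle, and $y(1/r)=-\sinh^2t$. For $u\in[y_1,1]$, define
$$
\psi_u(y)=\sqrt{\frac{y-u}{(y-y_0)(y-y_1)(y-1)}},
$$
$$
\gamma(u)=\frac12\int_0^{y_0}|\psi_u|\,dy,\qquad
\Lambda(u)=\int_{y_1}^u|\psi_u|\,dy-2\gamma(u).
$$
The functions $\gamma$ and $\Lambda$ are continuous, $\gamma$ is strictly increasing, and $\Lambda(y_1)<0$. Let $d$ be the largest $u\in[y_1,1]$ with $\Lambda(u)\le0$. The *passive* and *free* exponents are
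$$
\gamma_{\rm p}=\gamma(d),\qquad\gamma_{\rm f}=\gamma(1)=\operatorname{artanh}(s_0/s_1).\tag{15}
$$

The function $|\psi_1|$ is symmetric about $(y_0+y_1)/2$. Hence $\Lambda(1)>0$ exactly when $y_0+y_1<1$, and so
$$
\gamma_{\rm p}<\gamma_{\rm f}\iff d<1\iff\theta_0+\theta_1<\pi .\tag{16}
$$
In that case $\Lambda(d)=0$, and $\Lambda>0$ on $(d,1]$.

Now let $u\in[d,1]$. Put $\Sigma_u=[y_0,y_1]\cup[u,1]$, omitting the second interval if $u=1$. Take the branch of $\psi_u$ that is analytic off $\Sigma_u$ and behaves like $1/y$ at infinity. It is negative on $(-\infty,y_0)$ and positive on $(y_1,u)$. Its boundary value on $\Sigma_u$ from above is $-i|\psi_u|$.

By Cauchy's formula, $\psi_u(y)=\int d\sigma_u(\xi)/(y-\xi)$, where $\sigma_u$ is the probability measure with density $|\psi_u|/\pi$ on $\Sigma_u$. The potential
$$
U_u(y)=\int\log|1-y/\xi|\,d\sigma_u(\xi)
$$
is continuous on $\mathbb C$, because this density has at worst inverse square-root singularities. On the real line $U_u'=\Re\psi_u$, and $U_u(0)=0$. Hence
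$$
U_u=-2\gamma(u)\ \text{on }[y_0,y_1],\qquad U_u=\Lambda(u)\ \text{on }[u,1],\qquad U_d\le0\ \text{on }[0,1].\tag{17}
$$

Let $\xi_1,\dots,\xi_n\in\Sigma_u$ be quantiles of $\sigma_u$ at the levels $(j-\frac12)/n$, and put
$$
q_n(y)=\prod_{j=1}^n(1-y/\xi_j).
$$
The normalized counting measures of these zeros converge weakly to $\sigma_u$. Therefore
$$
\begin{aligned}
&\tfrac1n\log|q_n|\to U_u&&\text{locally uniformly off }\Sigma_u,\\
&\tfrac1n\log|q_n|\le U_u+\delta_n&&\text{on }[0,1],\text{ with }0\le\delta_n\to0 .
\end{aligned}\tag{18}
$$
For the second statement, replace the logarithm by $\max(\log,-L)$. The truncated potentials converge uniformly as $n\to\infty$, and their limits decrease uniformly to $U_u$ as $L\to\infty$ by Dini's theorem.

### B. Limits on Arbitrary Window Renderers

The first step replaces a passive nonlinear renderer by a linear one of moderate gain. The linear renderer need not be passive.

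**Lemma 2.** *If a window-$N$ renderer has finite absolute error $\varepsilon$, there is a real polynomial $P=\sum_{k=0}^Np_kw^k$ with $\max_I|P-H_*|\le\varepsilon$. If the renderer is passive, $P$ can be chosen with $\sum_k|p_k|\le2\beta(2N+1)$.*

*Proof.* On the space $X$ of test motions, with the norm given by $W=1$, let $L(x)=F_0^*$ and $\mathcal Wx=(x_0,\dots,x_{-N})$.

On $\ker\mathcal W$ we have $|L(x)|\le\varepsilon\|x\|$. By the Hahn–Banach theorem, this restriction extends to a functional $L_1$ on $X$ with the same bound. Since $L-L_1$ vanishes on $\ker\mathcal W$,
$$
L(x)=L_1(x)+\sum_kp_kx_{-k}.\tag{19}
$$
Testing (19) on sinusoids of every phase gives $\max_I|P-H_*|\le\varepsilon$.

In the passive case, apply Lemma 1(a) to arbitrarily large multiples of $x$. This gives
$$
|L(x)|\le\varepsilon\|x\|+\kappa\|\mathcal Wx\|_\infty,\qquad\kappa=2\beta(2N+1).
$$
Regard $L$ as a functional on the graph of $\mathcal W$. Extend it to $X\times\mathbb R^{N+1}$, dominated by the seminorm $\varepsilon\|x\|+\kappa\|\xi\|_\infty$. We again obtain (19) with $|L_1(x)|\le\varepsilon\|x\|$, now with $\sum_k|p_k|\le\kappa$. ∎

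The second step bounds the rate of polynomial approximation. We use three standard facts [10], [17], [18].

- *Bernstein–Walsh.* A polynomial of degree at most $N$ that is bounded by $1$ on a fixed arc is bounded by $C^N$ on each fixed bounded set. If it is bounded by $1$ on $|w|=\rho$, it is bounded by $(|w|/\rho)^N$ for $|w|\ge\rho$.
- *Two constants.* Suppose that an analytic function is bounded by $C$ in a domain, and by $\varepsilon$ on a part of the boundary with harmonic measure $\chi(w)$. Then it is bounded by $\varepsilon^{\chi(w)}C^{1-\chi(w)}$ at $w$.
- *Nevanlinna representation.* An analytic self-map $f$ of the upper half-plane is a real affine function plus $\int\big(\frac1{\rho-w}-\frac{\rho}{1+\rho^2}\big)d\nu(\rho)$, where $\nu$ is a positive measure on $\mathbb R$. Locally uniform convergence of such maps implies vague convergence of their measures.

The function $-H_*$ is such a map. Its measure is the image of $(1-r)r^{-2}d\mu(r)$, $r>0$, under $\rho=1/r$. A *real Möbius map* will mean one with real coefficients and determinant one. These maps are needed only for Theorem 3; for Theorem 2 they are the identity.

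**Lemma 3.** *Let $H_*$ have long memory, and let $N\to\infty$ along any sequence. Let $\mathcal M_N\to\mathcal M$ be real Möbius maps, and put $f_N=\mathcal M_N(-H_*)$ and $f=\mathcal M(-H_*)$. Assume that $f$ is finite on $I$. Suppose that polynomials $P_N$ of degree at most $N$ satisfy*
$$
\max_I|P_N-f_N|=O(e^{-gN}),\qquad g>0 .
$$
*Then $g\le\gamma_{\rm f}$. If also $\max_{|w|=1}|P_N|\le e^{o(N)}$, then $g\le\gamma_{\rm p}$.*

*Proof.* Suppose that one of the conclusions fails. Choose $u$ with $\gamma(u)<g$ as follows. For the first conclusion, or if $d=1$, take $u=1$ and $J=\varnothing$. Otherwise take $u\in(d,1)$ close to $d$, and let $J$ be the arc of the unit circle on which $y\ge u$. In the latter case $\Lambda(u)>0$.

*The measures.* The functions $f$ and $f_N$ are meromorphic off $[1,\infty)$. Each has at most one pole there, and that pole is real, since $-H_*$ preserves both half-planes and increases strictly on $(-\infty,1)$. Let $\nu$ and $\nu_N$ be their Nevanlinna measures.

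If $\nu((1,1+\tau))$ were zero for some $\tau>0$, then $f$, and hence $H_*$, would be meromorphic near $1$. This contradicts long memory. Thus
$$
\liminf_N\nu_N((1,1+\tau))>0\qquad\text{for every }\tau>0.\tag{20}
$$

*A contour identity.* Let $n=\lceil N/2\rceil+1$ and
$$
R(w)=w^nq_n(y(w))=\prod_{j=1}^n\left(w+\frac{(1-w)^2}{4\xi_j}\right).
$$
This polynomial has degree $2n\ge N+2$, and its zeros lie in $I\cup J$. It is nonnegative on $\mathbb R$, because $\xi_j\le1$.

Let $\Gamma=\Gamma_I\cup\Gamma_J$ be the positively oriented boundary of the $\delta$-neighborhood of $I\cup J$. For all small $\delta$, this neighborhood is separated from $[1,\infty)$, and $\Gamma$ avoids the pole of $f$. The $f_N$ are then uniformly bounded on $\Gamma$ for large $N$.

Polynomials of degree at most $2n-2$ integrate to zero against $1/R$ on $\Gamma$. The integral $\frac1{2\pi i}\oint_\Gamma\frac{dw}{(\rho-w)R(w)}$ equals $1/R(\rho)$ for $\rho$ outside $\Gamma$, and vanishes for $\rho$ inside. Hence
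$$
\frac1{2\pi i}\oint_\Gamma\frac{f_N-P_N}{R}\,dw=\int_{\rho\text{ outside }\Gamma}\frac{d\nu_N(\rho)}{R(\rho)}.\tag{21}
$$
On $(1,1+\tau)$ we have $R\le(1+\tau+\tau^2/(4y_0))^n$. Since $\tau$ is arbitrary, (20) shows that the right side of (21) is at least $e^{-o(N)}$. We show that the left side decays exponentially when $\delta$ is small.

*Estimates on the contour.* By (18), $\frac1n\log|R|\to\log|w|+U_u(y(w))$ uniformly on $\Gamma$. This limit is continuous near the unit circle. It equals $-2\gamma(u)$ on $I$ and $\Lambda(u)$ on $J$.

On $\Gamma_J$, for small $\delta$ and large $N$,
$$
|R|\ge e^{N\Lambda(u)/4},\qquad|f_N-P_N|\le(1+\delta)^Ne^{o(N)}.
$$
The contribution of $\Gamma_J$ therefore decays exponentially if $\delta<\Lambda(u)/4$.

For $\Gamma_I$, choose $\gamma(u)<g_1<g_2<g$. Fix a small neighborhood $G$ of $I$, independent of $\delta$, on whose closure the $f_N$ are analytic and uniformly bounded for large $N$. The $P_N$ are bounded on $I$, so Bernstein–Walsh gives $|f_N-P_N|\le C^N$ on $G$.

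The harmonic measure of $I$ in $G\setminus I$ tends uniformly to $1$ near $I$, since $I$ consists of nondegenerate arcs. For small $\delta$ and large $N$, the two-constants theorem and (18) now give
$$
|f_N-P_N|\le e^{-g_2N},\qquad|R|\ge e^{-g_1N}\qquad\text{on }\Gamma_I .
$$
This contribution also decays exponentially, which contradicts (21). ∎

### C. The Optimal Rates

Let $\varepsilon_N^{\rm f}$ be the infimum of the absolute error over all window-$N$ renderers. Let $\varepsilon_N^{\rm p}$ be the infimum over those that are passive with device damping $b$.

**Theorem 2.** *For every long-memory relaxation model, every band $0<\theta_0<\theta_1\le\pi$, and every fixed $b\ge b_\infty$,*
$$
\lim_{N\to\infty}\frac1N\log\frac1{\varepsilon_N^{\rm p}}=\gamma_{\rm p},\qquad
\lim_{N\to\infty}\frac1N\log\frac1{\varepsilon_N^{\rm f}}=\gamma_{\rm f}.
$$
*Both rates are attained by linear time-invariant renderers. They differ if and only if $\theta_0+\theta_1<\pi$.*

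*Proof.* Suppose that renderers have error at most $e^{-gN}$ along a sequence of $N$. Lemma 2 supplies polynomials $P_N$ with the same error, and in the passive case they are $O(N)$ on the unit circle. Lemma 3, applied to $-P_N$ and $f_N=-H_*$, gives $g\le\gamma_{\rm f}$ in general and $g\le\gamma_{\rm p}$ in the passive case.

To attain $\gamma_{\rm f}$, take $u=1$, $n=\lfloor(N+1)/2\rfloor$, and $Q=w^nq_n(y(w))$. This is a taper, because $q_n\ge1$ on $(-\infty,0]$. By (7), (17), and (18), its error is at most $e^{-(\gamma_{\rm f}-o(1))N}$.

To attain $\gamma_{\rm p}$, take $u=d$ and
$$
Q(w)=w^{n+k_n}\,q_n(y(w))\,(1-y(w))^{k_n},\qquad
k_n=1+\left\lceil\frac{n\delta_n}{-\log(1-y_0)}\right\rceil=o(n).\tag{22}
$$
Choose the largest $n$ with $2(n+k_n)\le N+1$, so that $n/N\to1/2$.

On $[0,y_0]$ we have $0\le q_n\le1$, because all its zeros are at least $y_0$. On $[y_0,1]$, (17) and (18) give
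$$
|q_n(y)|(1-y)^{k_n-1}\le e^{n\delta_n}(1-y_0)^{k_n-1}\le1 .
$$
Hence the amplitude $A=q_n(s^2)c^{2k_n}$ satisfies $|A|\le c^2$ at every frequency. The second condition in (8) follows from $q_n(-\sinh^2t)\ge1$ and $k_n\ge1$.

Thus $Q$ is $0$-admissible, and $H^Q$ is passive for $b\ge b_\infty$ by Proposition 1. On the band, $|A|\le e^{-n(2\gamma_{\rm p}-\delta_n)}$, so (7) gives the required rate. The last assertion is (16). ∎

### D. The Recursive FO-SLS Structure

The implementation in [1] places the window inside a feedback loop with the series spring. For finite $K_1$ it is therefore not a window renderer. We treat this structure separately, allowing every parameter to be refitted:
$$
H=K_0'+\frac{K_1'S}{K_1'+S}.\tag{23}
$$
Here $K_0'$ and $K_1'\ne0$ are real numbers of either sign, and $S$ is any real polynomial of degree at most $N$ with $K_1'+S(0)\ne0$. Let $\varepsilon_N^{\rm r}$ be the infimum of $\max_I|H-H_*|$ over the passive transfer functions (23).

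**Theorem 3.** *For every FO-SLS target, every band $0<\theta_0<\theta_1<\pi$, and every fixed $b>b_\infty$,*
$$
\lim_{N\to\infty}\frac1N\log\frac1{\varepsilon_N^{\rm r}}=\gamma_{\rm p}.
$$

*Proof.* Suppose that passive transfer functions $H_N$ of the form (23) have error at most $e^{-gN}$ along a sequence, with $g>0$. Let $Z_N$ and $Z_*$ be the functions of Lemma 1 for $H_N$ and $H_*$. Both have nonnegative real part in the disk. For $Z_N$ this is Lemma 1(c), and for $Z_*$ it follows from $\Re\{w/(1-rw)\}\ge-1/(1+r)$ for $0\le r\le1$.

The functions $(Z_N+\beta)^{-1}-(Z_*+\beta)^{-1}$ are uniformly bounded in the disk and tend to zero on $I$. By the two-constants theorem they tend to zero locally uniformly. Therefore
$$
H_N\to H_*\quad\text{locally uniformly in }|w|<1 .\tag{24}
$$

Put $k=K_0'+K_1'$, which may depend on $N$, and let $\mathcal M_N(\zeta)=(k\zeta-1)/(\zeta+k)$. Then
$$
P_N:=\mathcal M_N(-H_N)=k-(1+k^2)\frac{K_1'+S}{(K_1')^2}
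$$
is a polynomial of degree at most $N$. After normalization, the matrix of $\mathcal M_N$ is a rotation, so a subsequence converges to a real Möbius map $\mathcal M$.

Since $\theta_1<\pi$, the target is nonreal on $I$. Hence $f=\mathcal M(-H_*)$ is finite on $I$, and $\max_I|P_N-\mathcal M_N(-H_*)|=O(e^{-gN})$.

By (24), the $P_N$ are bounded on each circle $|w|=\rho<1$ that avoids the pole of $f$. Bernstein–Walsh gives $|P_N|\le C_\rho\rho^{-N}$ on the unit circle. Since $\rho$ can be arbitrarily close to $1$, we have $|P_N|\le e^{o(N)}$ there. Lemma 3 now gives $g\le\gamma_{\rm p}$.

For the converse, keep the true springs and let $S$ be the result of applying (6) to $S_*$ with the taper (22). By (7), $S\to S_*$ uniformly on the closed disk. Since $\Re S_*\ge0$, the resulting $H$ is analytic on the closed disk for large $N$, and converges uniformly to $H_*$. Its error on $I$ is at most $e^{-(\gamma_{\rm p}-o(1))N}$.

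It remains to check passivity. We have $S(1)\ge0$, and $\Im S\ge0$ for $\theta\in[0,\pi]$ by Proposition 1. The same inequalities follow for $H$. Also
$$
\Re Z=\beta-\tfrac12\Re H+\tfrac12\cot(\theta/2)\,\Im H .
$$
For large $N$, this is positive on a fixed interval $0<\theta\le\theta'$, because $H_*(1)/2=K_0/2<\beta$. On $[\theta',\pi]$ it converges uniformly to $\Re Z_*\ge(b-b_\infty)/T>0$. Lemma 1(b) applies. ∎

**Remark 2.** The damping $b_\infty$ cannot be lowered for rational linear time-invariant renderers whose error tends to zero. Passivity persists when $b$ is increased, so the argument for (24) applies to any such sequence. Passing to the limit in Lemma 1(c) with the original damping, and letting $w\to-1$, gives $b\ge b_\infty$.

### E. Interpretation of the Exponents

The exponents depend only on the band. The fractional order, the stiffnesses, and any excess damping affect only subexponential factors. The next result shows how little a passive renderer gains from knowing that the motion is slow.

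**Corollary 3.** *If $4\gamma_0<\pi\sqrt{y_1-y_0}$, then*
$$
\gamma_0\le\gamma_{\rm p}\le\gamma_0\left(1-\frac{4\gamma_0}{\pi\sqrt{y_1-y_0}}\right)^{-1/2}.
$$

*Proof.* Let $\lambda=\sqrt{(d-y_0)/(y_1-y_0)}$. On $[0,y_0]$ we have $1\le(d-y)/(y_1-y)\le\lambda^2$, so $\gamma_0\le\gamma_{\rm p}\le\lambda\gamma_0$. Since $\Lambda(d)\le0$,
$$
2\lambda\gamma_0\ge\frac1{\sqrt{d-y_0}}\int_{y_1}^d\sqrt{\frac{d-y}{y-y_1}}\,dy
=\frac\pi2\cdot\frac{\lambda^2-1}{\lambda}\sqrt{y_1-y_0}.
$$
Solving for $\lambda$ gives the claim. ∎

For $T=1$ ms and the band 1–10 Hz,
$$
3.14\times10^{-3}<\gamma_{\rm p}<3.37\times10^{-3},\qquad\gamma_{\rm f}\approx0.1004 .
$$
As the tolerance tends to zero, the ratio of the passive window length to the free one tends to $\gamma_{\rm f}/\gamma_{\rm p}$, which lies between 29 and 32. On this band the ratio grows in proportion to the sampling rate.

Lemma 1(a) explains the gap. Extrapolation from a short window must produce large forces from very small motions, and an operator can extract energy from such forces between samples.

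**Table I.** Absolute error for a fixed FO-SLS target as $N\to\infty$.

| Renderer | Band | Error |
|---|---|---|
| Grünwald–Letnikov truncation | $[\theta_0,\theta_1]$ | $\Theta(N^{-1-\alpha})$ |
| Best window renderer, free or passive with $b\ge b_\infty$ | $[\theta_0,\pi]$ | $\Theta(N^{-1-\alpha}e^{-\gamma_0N})$ |
| Best window renderer, free | $[\theta_0,\theta_1]$ | $e^{-(\gamma_{\rm f}+o(1))N}$ |
| Best passive window renderer, $b\ge b_\infty$ | $[\theta_0,\theta_1]$ | $e^{-(\gamma_{\rm p}+o(1))N}$ |
| Best passive recursion (23), $b>b_\infty$ | $[\theta_0,\theta_1]$, $\theta_1<\pi$ | $e^{-(\gamma_{\rm p}+o(1))N}$ |

**Remark 3.** Admissible tapers remain accurate outside the band. Since $|A|\le1$, (7) bounds their error for an FO model by $O(N^{-\alpha})$ at every frequency. This is the order of the static error of truncation.

## VII. Conclusions

We have determined how the window length limits the fidelity of viscoelastic rendering on a band that excludes zero frequency. When the band reaches the Nyquist frequency and $N\sin(\theta_0/2)\ge1$, the minimax error has a closed form, and passivity at the infinite-memory damping costs at most two samples. When the band edges sum to less than the Nyquist frequency, passivity strictly lowers the optimal error exponent for every long-memory relaxation model. Explicit linear filters attain the passive exponent, and no passive nonlinear or time-varying window algorithm exceeds it.

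Theorems 2 and 3 are asymptotic, so they do not predict the error at a particular length such as $N=101$. The nonlinear lower bounds concern peak force error over motions of all amplitudes, and they say nothing directly about perception. Apart from the structure (23), algorithms that carry additional internal states lie outside the class considered here.
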